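\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\LD}{{\rm L}\phi{\rm DPD}}

\title{Density Power Downweighting and the Breakdown Point:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust estimator of location should stay bounded as long as the good
observations are in the majority. Roy, Chakraborty, Bhadra and Basu showed,
under three assumptions, that the minimizer of their logarithmic
$\phi$-density power divergence has this property. Their proof estimates the
limiting divergence along a sequence of contaminations. In this paper we
obtain the theorem from H\"older's inequality and one comparison of two values
of a linear criterion. The proof is self-contained and does not use two of the
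three assumptions. The same comparison shows that the bound $1/2$ is attained
and that the third assumption cannot be omitted.
\end{abstract}

\section{Introduction}

Real data often contain observations which the chosen model does not describe.
One way to limit their effect is to estimate the parameter by minimizing a
divergence which gives little weight to improbable observations; see, for
example, \cite{BSP}. The density power divergence (DPD) of \cite{BHHJ} is the
best known choice within the class of Bregman divergences \cite{Bregman}. Roy,
Chakraborty, Bhadra and Basu \cite{RCBB} proposed another member of this
class, the logarithmic $\phi$-DPD ($\LD$), which downweights more strongly.

The protection offered by such a method is measured globally by its breakdown
point \cite{Hampel}. The main robustness result of \cite{RCBB}, Theorem~3 of
that paper, states that the minimum $\LD$ functional has asymptotic breakdown
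point at least $1/2$ in a location model. This is the theorem we are concerned
with. (The other theorems of \cite{RCBB} treat the limiting relation to the
DPD and the large sample distributions of estimators and tests.)

Breakdown results for minimum divergence functionals are customarily derived
from asymptotic singularity of the contamination and the model. See, for
example, \cite{ParkBasu} for disparities, \cite{GB} and \cite{JRBG} for the
DPD, and \cite{GHMBP}, \cite{RSGB} and \cite{RBGB} for larger families built
from powers of the densities. The $\LD$ is not of this power form, but the
proof in \cite{RCBB} rests on the same kind of assumptions.

An older and more direct argument is available for redescending M-estimators.
Huber \cite{Huber} found their finite sample breakdown point by weighing what
the good data contribute to the criterion against the most that the bad data
can contribute elsewhere; see also \cite{Tyler}. We borrow this comparison. We
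also use the fact that a minimum divergence problem in a location model can
reduce to maximizing one cross integral, which was noted for divergences of
power form in \cite[Section 6.2]{MGB}. What we add is the observation that the
third assumption of \cite{RCBB}, after cancellation, is exactly the bound on
the bad data that Huber's comparison needs. Our purpose is to show that the
full theorem then follows in a few lines.

\section{The Divergence}

Let $B$ be a strictly convex, differentiable function on $[0,\infty)$. For
nonnegative functions $h$ and $f$ on $\mathbb{R}$, not necessarily of unit
mass, the Bregman divergence is
\begin{equation}
D(h,f)=\int\big\{B(h)-B(f)-(h-f)B'(f)\big\}.
\label{eq:D}
\end{equation}
Integrals are taken with respect to Lebesgue measure. By convexity,
$D(h,f)\ge0$.

The $\LD$ with tuning parameters $\beta,\gamma\in(0,1]$ corresponds to
\begin{equation}
B''(x)=\frac{x^\beta}{\gamma}\log\Big(1+\frac{\gamma}{x}\Big),\qquad
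B(0)=B'(0)=0,
\label{eq:B}
\end{equation}
and $B$ denotes this function from now on. Put $p=1+\beta$, and let
$q=p/\beta$ be the conjugate exponent. The ratio
$B''(x)/x^{\beta-1}=(x/\gamma)\log(1+\gamma/x)$ lies in $(0,1)$ and tends to
$1$ as $x\to\infty$. Integration therefore gives, for $x>0$,
\begin{equation}
0<B'(x)\le\frac{x^\beta}{\beta},\qquad
0<B(x)\le\frac{x^p}{\beta p},\qquad
\lim_{x\to\infty}\frac{B(x)}{x^p}=\frac{1}{\beta p}.
\label{eq:growth}
\end{equation}

\section{Breakdown in the Location Model}

\subsection{The Set Up and the Main Result}

Fix a density $f$ and let $f_\theta(x)=f(x-\theta)$ for
$\theta\in\Theta\subseteq\mathbb{R}$. The true density is $g=f_{\theta^g}$
with $\theta^g\in\Theta$. Given $\epsilon\in(0,1)$ and contaminating densities
$k_1,k_2,\ldots$, write
$$h_n=(1-\epsilon)g+\epsilon k_n,$$
and let $\theta_n$ be any minimizer of $D(h_n,f_\theta)$ over $\Theta$.
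Breakdown at level $\epsilon$ means that $|\theta_n-\theta^g|\to\infty$ for
some admissible sequence $\{k_n\}$. The asymptotic breakdown point
$\epsilon^*$ is the infimum of such levels. As in \cite{RCBB}, it is
understood that the minimizers exist and that the constants $\int B(tf)$,
$0<t<1$, are finite.

The assumptions of \cite{RCBB} are listed below. We write $t$ for the
multiplier in (BP3), to keep it apart from the level of contamination.

\vspace{0.1in}
\noindent (BP1) For each $c$,
$\sup_{|\theta|\le c}\int\min\{f_\theta,k_n\}\to0$ as $n\to\infty$.

\vspace{0.1in}
\noindent (BP2) $\int\min\{g,f_\theta\}\to0$ as $|\theta|\to\infty$.

\vspace{0.1in}
\noindent (BP3) For each $t\in(0,1)$,
\begin{align}
D(tk_n,f_\theta)&\ge D(tf_\theta,f_\theta)
\quad\text{for all $n$ and all $\theta\in\Theta$},\label{eq:a}\\
\limsup_{n\to\infty}\int B(tk_n)&\le\int B(tf).\label{eq:b}
\end{align}

\begin{thm}\label{thm:main}
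Suppose that \eqref{eq:a} and \eqref{eq:b} hold for a single value
$t\in(0,1]$. Then $\{\theta_n\}$ is bounded for every $\epsilon<1/2$. In
particular, (BP1)--(BP3) imply $\epsilon^*\ge1/2$.
\end{thm}

The last sentence is Theorem~3 of \cite{RCBB}. The density $f$ need not be
bounded, continuous, symmetric or unimodal.

\begin{remark}
At $t=1$, \eqref{eq:a} only says that $D(k_n,f_\theta)\ge0$. So the conclusion
holds under the single condition
\begin{equation}
\limsup_{n\to\infty}\int B(k_n)\le\int B(f),
\label{eq:one}
\end{equation}
which asks that the contamination be, in the limit, no more concentrated than
the model. This condition is implied by (BP3). Indeed, Eq.~\ref{eq:B} gives
$B''(tx)\ge tB''(x)$ for $0<t<1$, and hence $B(tx)\ge t^3B(x)$. Then
\eqref{eq:b} yields $\limsup\int B(k_n)\le t^{-3}\int B(f)$, and we may let
$t\uparrow1$.
\end{remark}

\subsection{The Present Proof versus the Earlier Ones}

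The proof in \cite{RCBB} bounds the limits of both $D(h_n,f_{\theta_n})$ and
$D(h_n,f_{\theta^g})$. It uses two partitions of the sample space which vary
with $n$, four appeals to dominated convergence on the resulting sets, and the
monotonicity in $\epsilon$ of the two bounds. Much of this work serves to
separate the nonlinear term $\int B(h_n)$ into a part due to $g$ and a part
due to $k_n$. But that term is the same in both divergences. We cancel it
before taking any limit, and are left with
\begin{equation}
Q(h,\theta)=\int h\,B'(f_\theta),
\label{eq:Q}
\end{equation}
which is linear in $h$ and so separates exactly. The only constant that
matters is
$$m=Q(f_\theta,\theta)=\int fB'(f)>0.$$
The good data contribute $(1-\epsilon)m$ to $Q$ at $\theta^g$ and almost
nothing at distant values of $\theta$, while (BP3) allows the contamination to
contribute at most $\epsilon m+o(1)$ anywhere.

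A short derivation of the value $1/2$ appears in \cite[Remark 3.4]{RSGB}, and
in \cite[Example 3.1]{JRBG}, for divergences of power form and contamination
from the model family. There H\"older's inequality verifies the hypothesis of
a general breakdown theorem, which has a separate proof and assumes asymptotic
singularity. Our argument does not rely on any such theorem.

\subsection{Sharpness}

The next result is not needed for Theorem~\ref{thm:main}. It shows that the
comparison gives the exact threshold when a contamination of fixed shape moves
off to infinity.

\begin{thm}\label{thm:sharp}
Let $\Theta=\mathbb{R}$ and $k_n(x)=k(x-n)$, where $k$ is a density in $L^p$.
Put $s=\sup_\theta Q(k,\theta)$. Then the following hold.

\noindent (a) The sequence $\{\theta_n\}$ is bounded if $\epsilon<m/(m+s)$,
and $|\theta_n|\to\infty$ if $\epsilon>m/(m+s)$.

\noindent (b) Assumptions (BP1) and (BP2) are satisfied. If $k=f$, then (BP3)
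is also satisfied and $s=m$, so that the threshold in (a) is $1/2$.
\end{thm}

\begin{remark}
Let $f$ be the standard normal density and $k$ the uniform density on
$[-\delta,\delta]$. Then $B'(f(\delta))\le s\le B'(f(0))$, while
$m<B'(f(0))$. As $\delta\downarrow0$, the threshold tends to
$m/\{m+B'(f(0))\}<1/2$, which is the population form of the formula of
\cite{Huber}. Thus (BP1) and (BP2) alone do not give the bound $1/2$. The role
of tight clusters in the breakdown of redescending estimators is discussed in
\cite{Tyler}.
\end{remark}

\section{Summary}

In a location model the minimum $\LD$ functional maximizes a criterion which
is linear in the data density. Comparing the values of this criterion at the
estimate and at the true parameter proves the breakdown theorem of
\cite{RCBB}. The two singularity assumptions play no part, and the remaining
assumption may be replaced by \eqref{eq:one}.

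\section{Proof of Theorems}

\subsection*{Proof of Theorem \ref{thm:main}:}

\begin{proof}
By \eqref{eq:growth}, an integrable $h\ge0$ has $\int B(h)<\infty$ if and only
if $h\in L^p$. (Only large values of $h$ matter, since $h^p\le c^\beta h$
where $h\le c$.) Hence $f\in L^p$, and $w=B'(f)\le f^\beta/\beta$ lies in
$L^q$. By \eqref{eq:b}, $k_n\in L^p$ after finitely many $n$ are discarded.

Let $0\le h\in L^p$, and let $I_\theta$ be the indicator of
$\{x:|x|\ge|\theta|/2\}$. Since $I_\theta(x)+I_\theta(x-\theta)\ge1$ for every
$x$, H\"older's inequality shows that $Q(h,\theta)=\int h(x)w(x-\theta)\,dx$
is finite and that
\begin{equation}
Q(h,\theta)\le\|hI_\theta\|_p\|w\|_q+\|h\|_p\|wI_\theta\|_q\longrightarrow0
\quad\text{as }|\theta|\to\infty.
\label{eq:decay}
\end{equation}
(This is the classical fact that a convolution of functions in conjugate
$L^p$ spaces vanishes at infinity.) Expanding Eq.~\ref{eq:D} and using
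translation invariance, we get
\begin{equation}
D(h,f_\theta)=\int B(h)-\int B(f)+m-Q(h,\theta).
\label{eq:id}
\end{equation}

Eq.~\ref{eq:id} has two consequences. First, $\theta_n$ maximizes
$Q(h_n,\cdot)$ over $\Theta$. Second, \eqref{eq:a} is the same as
$$Q(k_n,\theta)\le m+r_n\quad\text{for all }\theta\in\Theta,\qquad
\text{where } r_n=\frac1t\Big\{\int B(tk_n)-\int B(tf)\Big\}.$$
Together with $h_n\ge(1-\epsilon)g$ and $Q(g,\theta^g)=m$, these give
\begin{equation}
(1-\epsilon)m\le Q(h_n,\theta^g)\le Q(h_n,\theta_n)
\le(1-\epsilon)Q(g,\theta_n)+\epsilon(m+r_n).
\label{eq:chain}
\end{equation}
Since $\limsup r_n\le0$ by \eqref{eq:b}, it follows that
$$\liminf_{n\to\infty}Q(g,\theta_n)\ge\frac{1-2\epsilon}{1-\epsilon}\,m>0.$$
By \eqref{eq:decay} with $h=g$, no subsequence of $\{|\theta_n|\}$ tends to
infinity.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}:}

\begin{proof}
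The relations \eqref{eq:decay} and \eqref{eq:id} did not depend on (BP3).
Taking $h=f_\eta$ in Eq.~\ref{eq:id} gives
\begin{equation}
m-Q(f_\eta,\theta)=D(f_\eta,f_\theta)\ge0\quad\text{for all }\eta,\theta.
\label{eq:max}
\end{equation}
Also $Q(k_n,\theta)=Q(k,\theta-n)$, whose supremum over $\theta$ is
$s\le\|k\|_p\|w\|_q<\infty$.

(a) The chain \eqref{eq:chain} holds with $s$ in place of $m+r_n$. If
$\epsilon s<(1-\epsilon)m$, it keeps $Q(g,\theta_n)$ away from zero, so
$\{\theta_n\}$ is bounded by \eqref{eq:decay}. In the other direction, the
maximizing property of $\theta_n$ and Eq.~\ref{eq:max} give
$$\epsilon s\le Q(h_n,\theta_n)\le(1-\epsilon)m+\epsilon Q(k,\theta_n-n).$$
Along a bounded subsequence of $\{\theta_n\}$ the last term would tend to zero
by \eqref{eq:decay}. So there is no such subsequence when
$\epsilon s>(1-\epsilon)m$.

(b) Splitting the line at $n/2$, we have for $|\theta|\le c$
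$$\int\min\{f_\theta,k_n\}\le\int_{n/2-c}^{\infty}f+\int_{-\infty}^{-n/2}k
\longrightarrow0,$$
which is (BP1). Splitting at the midpoint of $\theta$ and $\theta^g$ gives
$\int\min\{g,f_\theta\}\le\int_{|x|\ge|\theta-\theta^g|/2}f$, and (BP2)
follows. Now let $k=f$. Then $s=m$ by Eq.~\ref{eq:max}, and \eqref{eq:b} holds
with equality. Finally, Eq.~\ref{eq:id} gives
$D(tk_n,f_\theta)-D(tf_\theta,f_\theta)=t\{m-Q(k_n,\theta)\}\ge0$, which is
\eqref{eq:a}.
\end{proof}

\end{document}
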